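# On Wavelet Estimation in Censored Regression with Short Follow-up and a Rough Scale Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated failure time model $Y=g(X)+\sigma(X)\varepsilon$ describes survival through a regression function. For bounded responses under independent right censoring, Li, MacGibbon and Valenta (2006) estimated $g$ at the rate $(\log n/n)^{2\alpha/(2\alpha+1)}$ over Besov classes $B^\alpha_{pq}$, $\alpha>1/p$. They required follow-up to extend beyond every possible survival time. We construct a wavelet estimator that attains the exact minimax rate $n^{-2\alpha/(2\alpha+1)}$ under their conditions, and keeps it when follow-up is sufficient only on one unknown interval of covariate values. Elsewhere, follow-up need only reach a fixed low quantile of survival. For this extension, the error law must be bounded and continuous, and $\sigma$ must be positive and Hölder continuous of some given order $\gamma>0$. The rate is the same however small $\gamma$ is, and the estimator adapts to $\alpha$, $p$ and $q$. We also show that the minimax rate becomes polynomially slower if the Hölder condition is dropped, or if $\gamma$ is small and boundedness is replaced by a moment condition.

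**Key Words:** Adaptive estimation; censored data; insufficient follow-up; location-scale model; minimax estimation; wavelet thresholding.

## 1 Introduction

Proportional hazards methods describe how a covariate acts on the risk of failure. When the survival time itself is of interest, it is more natural to use the accelerated failure time model
$$Y=g(X)+\sigma(X)\varepsilon. \tag{1.1}$$
Here $Y$ is a possibly transformed survival time, $X\in[0,1]$ is a covariate, and $\varepsilon$ has mean zero and is independent of $X$. The target is $g(x)=E(Y\mid X=x)$. The scale function $\sigma$ and the law of $\varepsilon$ are unknown.

Observation stops at a censoring time $T$, which we take to be independent of $(X,Y)$. The data are $n$ independent copies of $(X,Z,\delta)$, where $Z=Y\wedge T$ and $\delta=I(Y\le T)$.

Li, MacGibbon and Valenta (2006, Theorem 3.1) applied wavelet thresholding to responses transformed as in Koul *et al.* (1981). They assumed a uniform design, $|Y|\le B$ and $P(T>B)>0$. Their bound on the mean integrated squared error has order $(\log n/n)^{2\alpha/(2\alpha+1)}$ over Besov balls with $\alpha>1/p$. For studies with sufficient follow-up, sharper rates have since been obtained by model selection (Brunel and Comte, 2006) and by block thresholding (Shirazi *et al.*, 2013).

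The more serious restriction is $P(T>B)>0$. It fails whenever the study closes before the longest possible lifetime has ended, and the transformed responses then have the wrong mean. Van Keilegom and Akritas (1999) observed that, under (1.1), information on the upper tail can be carried from lightly censored covariate values to heavily censored ones. Heuchenne and Van Keilegom (2010) used this idea to estimate the conditional mean by kernel methods. They allow covariate-dependent censoring, but need a smooth scale function and smooth distributions. For a fixed censoring point, Chen *et al.* (2005) recovered the location function beyond that point by combining conditional quantile curves. Such curves have the form $g+c\sigma$, so in general they are no smoother than $\sigma$. We know of no earlier result that gives the complete-data rate under short follow-up when $\sigma$ is rougher than $g$.

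Here we show that, for bounded errors with a continuous law, *any* positive Hölder exponent of $\sigma$ is enough. Follow-up must be sufficient on some unknown interval. At all other covariate values it may stop at, say, the first percentile of survival, well before $g(x)$. The estimator attains the rate $n^{-2\alpha/(2\alpha+1)}$ over the whole Besov range of Li *et al.* (2006), with an unknown design density bounded above and below. The same estimator attains this rate under their assumptions, with no condition on $\sigma$.

The method is a new data transformation. It uses only early failure times, and it is insensitive, to any prescribed order, to an error in the scale. Estimating functions with higher-order insensitivity to a nuisance parameter were studied by Waterman and Lindsay (1996) and Mackey *et al.* (2018). The latter authors also showed that their existence can depend on a noise distribution. We prove that in the present problem they exist for every bounded continuous error law. We also prove that they can be learned from residuals that are themselves wrongly scaled.

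Section 2 gives the assumptions and the estimator. Section 3 contains the main theorem and its proof, Section 4 gives lower bounds, and Section 5 concludes. Two technical lemmas are proved in the Appendix.

## 2 Notation and Estimators

Let $F$ be the distribution function of $\varepsilon$, and put
$$F_x(t)=P(Y\le t\mid X=x),\qquad K(t)=P(T\ge t),\qquad \rho_n=n^{-\alpha/(2\alpha+1)}.$$
We write $\|\cdot\|_u$ for the norm of $L^u[0,1]$, $\|\cdot\|_J$ for that of $L^2(J)$, and $|\cdot|$ for the Euclidean norm.

Fix $B>0$, $L\ge1$, $\tau\in(-B,B]$, $\kappa,\gamma\in(0,1]$, and a function $w$ with $w(0+)=0$. Our basic assumption is:

**(A)** $X$ has a density with values in $[1/L,L]$, $|Y|\le B$, and $K(\tau)\ge\kappa$.

We consider two settings. *Complete follow-up* means:

**(C)** $P(Y\le\tau)=1$.

*Short follow-up*, denoted (S), consists of three conditions:

**(S1)** $F_x(\tau)\ge\kappa$ for all $x$, and $F_x(\tau)=1$ on some interval of length $1/L$.

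**(S2)** $1/L\le\sigma\le L$ and $|\sigma(x)-\sigma(x')|\le L|x-x'|^\gamma$.

**(S3)** $|\varepsilon|\le1$ and $|F(t)-F(t')|\le w(|t-t'|)$.

Every continuous $F$ has such a modulus $w$, so no density is required. The law of $T$ may have atoms. The assumptions of Li *et al.* (2006) imply (A) and (C) with $\tau=B$.

Let $\{\psi_{jk}:j\ge j_0-1,\ 1\le k\le D_j\}$ be an $r$-regular orthonormal wavelet basis of $L^2[0,1]$, with $r\ge1$ an integer (Cohen *et al.*, 1993). Level $j_0-1$ holds the father wavelets, and $D_j=2^j$ for $j\ge j_0$. Let $\mathcal G^\alpha_{pq}(M)$ be the ball of radius $M$ in $B^\alpha_{pq}[0,1]$, where $1/p<\alpha<r$. The coefficients of any $g$ in this ball satisfy
$$\Big(\sum_k|\beta_{jk}|^p\Big)^{1/p}\le C2^{-j(\alpha+1/2-1/p)}. \tag{2.1}$$

Divide $[0,1]$ into $N$ equal bins, and let $g_N(x)$ be the mean of $g(X)$ given that $X$ is in the bin of $x$. By the Besov embeddings (see Härdle *et al.*, 1998, Chapter 9), $g$ is Hölder continuous of order $(\alpha-1/p)\wedge\frac12$. It also lies in a ball of $B^{\alpha\wedge(1/u)}_{u\infty}$ for $u=2,4$. Since conditional expectation is a contraction, approximation by step functions gives, under (A),
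$$\|g-g_N\|_u\le CN^{-(\alpha\wedge(1/u))},\qquad u=2,4. \tag{2.2}$$

**The thresholding rule.** Suppose that we have $\nu$ pairs $(X_i,Y_i^*)$ and a bound $\Lambda$ for $|Y_i^*|$. Take $N=\lceil\nu/\ln^2\nu\rceil$ equal bins, and let $y$ be the step function of bin averages of the $Y_i^*$. Let $\nu_0$ be the smallest bin count, and put
$$\lambda^2=\frac{\Lambda^2}{N\nu_0},\qquad y_{jk}=\int y\psi_{jk}.$$
At each level with $2^j\le N$, choose a set $\hat A_j\subset\{1,\dots,D_j\}$ minimizing
$$\sum_{k\notin A}y_{jk}^2+96\lambda^2\ell_j(\#A),\qquad \ell_j(t)=t\{1+\ln(D_j/t)\},\quad \ell_j(0)=0. \tag{2.3}$$
The output is $\sum_j\sum_{k\in\hat A_j}y_{jk}\psi_{jk}$, or zero if $\nu_0=0$. Its $L^2$ norm is at most $\Lambda$.

This is hard thresholding with a penalty of the type used by Birgé and Massart (2001), and it is computed by sorting. To apply the rule on a dyadic interval $J$, we keep the same $N$, use only the pairs with $X_i\in J$, and map $J$ affinely onto $[0,1]$.

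**The estimator.** Put
$$I_n=\lceil\ln n\rceil,\qquad m=\max\{2r+2,\lceil1/\gamma\rceil\}.$$
Split the data into five subsamples of equal size. Leftover observations in any split are discarded, and empty averages are zero.

*Step 1: weights and a reference interval.* Divide the first subsample into $24I_n+1$ equal groups. In each group compute the Kaplan–Meier estimator of $K$,
$$\hat K_0(t)=\prod_{s<t}\left(1-\frac{\#\{Z_i=s,\delta_i=0\}}{\#\{Z_i>s\}+\#\{Z_i=s,\delta_i=0\}}\right),$$
where the product runs over the observed censoring times. Let $\hat K(t)$ be the larger of $\kappa$ and the median of these estimators. Each observation in the other subsamples receives the weight
$$W=\delta I(Z\le\tau)/\hat K(Z).$$

Call an observation *late* if $Z>\tau$, or if $Z=\tau$ and $\delta=0$. Let $\hat J$ be a longest dyadic interval containing the covariate of no late observation in the first subsample. If there are several, take the leftmost.

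*Step 2: direct estimation.* Apply the thresholding rule on $\hat J$ to the second subsample, with $Y^*=WZ$ and $\Lambda=B/\kappa$. Call the result $\hat g_1$. If $\hat J=[0,1]$, set $\hat g=\hat g_1$ and stop.

*Step 3: pilot estimates.* For a function $H$ on $[-B,\tau]$ define
$$\mu(H)=\tau-\int_{-B}^\tau H,\qquad U(H)=\tau-\frac1\kappa\int_{-B}^\tau (H\wedge\kappa),\qquad V(H)=\int_{-B}^\tau\{H\wedge(\kappa-H)\}_+ .$$
Take $N_0=\lceil n^{2r/(2r+1)}\rceil$ equal bins. Let $\hat F_x(t)$ be the average of $WI(Z\le t)$ over the observations of the second subsample in the bin of $x$. Set
$$\hat s(x)=V(\hat F_x),\qquad \hat\theta=\frac{\int_{\hat J}\{\mu(\hat F_x)-U(\hat F_x)\}\,dx}{\int_{\hat J}\hat s(x)\,dx},\qquad \tilde g(x)=U(\hat F_x)+\hat\theta\hat s(x).$$
The *band* is the set of functions $f$ with $\|f-\tilde g\|_\infty\le1/\ln n$. Let $\Pi$ denote pointwise clipping to the band.

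*Step 4: an estimating function.* Put $z_0=\frac12-\hat\theta$, and let $\Gamma(z)$ be the vector with coordinates
$$\Gamma_i(z)=(z_0-z)_+^i/i!,\qquad m<i\le m+I_n.$$
For the observations of the third subsample with $X\in\hat J$, form the residuals $R=\{Z-\Pi\hat g_1(X)\}/\hat s(X)$. Let $\hat v_*$ be the average of $W\Gamma'(R)$. For $0\le j<m$, let $\hat v_j$ be the average of $WR^j\Gamma^{(j)}(R)$. Let $\hat c$ be the solution of least norm of
$$\langle\hat c,\hat v_*\rangle=1,\qquad \langle\hat c,\hat v_j\rangle=0\quad(1\le j<m). \tag{2.4}$$
Define $\xi(z)=\langle\hat c,\Gamma(z)\rangle$ and $\xi_0=\langle\hat c,\hat v_0\rangle$.

*Step 5: transformation and thresholding.* For $f$ in the band, define the transformed response
$$Y^f=f(X)+\hat s(X)\left\{W\xi\left(\frac{Z-f(X)}{\hat s(X)}\right)-\xi_0\right\}. \tag{2.5}$$
As $\Lambda$ we use the supremum of $|Y^f|$ over $X\in[0,1]$, $Z\in[-B,\tau]$ and $W\in[0,1/\kappa]$.

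Divide the fourth subsample into $I_n$ equal groups, and set $f_0=\tilde g$. For $l=1,\dots,I_n$, obtain $f_l$ by applying the thresholding rule to the responses $Y^{f_{l-1}}$ in group $l$, and then applying $\Pi$. Finally, apply the rule to the responses $Y^{f_{I_n}}$ in the fifth subsample, and clip the result to $[-B,B]$. This is $\hat g$.

If $\hat s$ vanishes somewhere, or if (2.4) has no solution, we set $\hat g=0$. Apart from the wavelet basis, the construction uses only $B$, $\tau$, $\kappa$ and $\gamma$.

## 3 Main results

The following theorem shows that, under (S), short follow-up has no effect on the rate of convergence.

**Theorem 3.1.** *Let $p,q\in[1,\infty]$, $1/p<\alpha<r$ and $M>0$. There is a constant $D$ such that, for all sufficiently large $n$,*
$$\sup E\int_0^1(\hat g-g)^2\le D\,n^{-2\alpha/(2\alpha+1)}.$$
*The supremum is over all models (1.1), with $T$ independent of $(X,Y)$ and $g\in\mathcal G^\alpha_{pq}(M)$, that satisfy (A) and at least one of (C) and (S). The constant depends only on $\alpha,p,q,M,B,\tau,\kappa,L,\gamma,w$ and the basis.*

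The difficulty under (S) is that the scale can be estimated only very slowly, so its error must not enter the bias linearly. Equations (2.4) are designed so that only the $m$-th power of this error enters. Lemma 3.4 shows that these equations have a bounded solution, and Lemma 3.5 shows that the solution has the intended effect.

Below, $C$ and $c$ are positive constants depending only on the quantities listed in the theorem. We take $n$ larger than a constant of the same kind.

Given the first subsample, put
$$b(x)=E\{I(Y\le\tau)\,|K(Y)/\hat K(Y)-1|\mid X=x\}.$$
Since $P(\delta=1\mid X,Y)=K(Y)$, any bounded scalar or vector function $\varphi$ on $[-B,\tau]$ satisfies
$$\big|E\{W\varphi(Z)\mid X=x\}-E\{I(Y\le\tau)\varphi(Y)\mid X=x\}\big|\le b(x)\sup|\varphi|. \tag{3.1}$$
The first two lemmas use standard tools and are proved in the Appendix.

**Lemma 3.1.** *Assume (A), and either (C) or (S1). There is an event $\Omega_1$, determined by the first subsample, with $P(\Omega_1^c)\le C/n$, on which*
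$$\|b\|_2^2\le\frac{C\ln^2n}{n},\qquad \operatorname{length}(\hat J)\ge\frac1{4L},\qquad \int_{\hat J}\{1-F_x(\tau)\}\,dx\le\frac{C\ln n}{n}.$$

**Lemma 3.2.** *Let $(X_i,Y_i^*)$, $i\le\nu$, be i.i.d., with $X_i$ as in (A), $|Y_i^*|\le\Lambda$ and $E(Y_i^*\mid X_i=x)=g^*(x)$. Let $J$ be a dyadic interval of length at least $1/(4L)$. For every $g\in\mathcal G^\alpha_{pq}(M)$, the output $\hat f$ of the thresholding rule on $J$ satisfies*
$$E\|\hat f-g\|_J^2\le C\big\{(1+\Lambda^2)\nu^{-2\alpha/(2\alpha+1)}+\|g^*-g\|_J^2\big\}.$$

The next three lemmas assume (A) and (S). We first normalize the model. Let
$$u_F=\frac1\kappa\int_0^\kappa F^{-1}(u)\,du,\qquad d_F=\int_0^{\kappa/2}\{F^{-1}(\kappa-u)-F^{-1}(u)\}\,du.$$
By (S3), the last integrand is bounded away from zero for $u\le\kappa/4$. Hence $c\le d_F\le1$. Put
$$s=d_F\sigma,\qquad e=\varepsilon/d_F,\qquad \theta=-u_F/d_F.$$
Then $Y=g(X)+s(X)e$, with $c\le s\le C$ and $|e|+|\theta|\le C$.

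Because $F_x(\tau)\ge\kappa$, Fubini's theorem shows that $U(F_x)$ and $V(F_x)$ are the two integrals above with $F_x$ in place of $F$. Since $F_x^{-1}=g(x)+\sigma(x)F^{-1}$, we obtain
$$V(F_x)=s(x),\qquad g(x)=U(F_x)+\theta s(x). \tag{3.2}$$
Comparing integrands also gives $\tau-U(F_x)\ge V(F_x)$, that is,
$$\{\tau-g(x)\}/s(x)\ge1-\theta. \tag{3.3}$$
Write $S(x)=s(x)/\hat s(x)$.

**Lemma 3.3.** *There is an event $\Omega_2\subset\Omega_1$, determined by the first two subsamples, with $P(\Omega_2^c)\le C/n$, on which*
$$\|S-1\|_\infty+\|\tilde g-g\|_\infty+|\hat\theta-\theta|\le\frac1{\ln n},\qquad \|(S-1)^m\|_2\le C\rho_n. \tag{3.4}$$
*On this event $g$ lies in the band, and every $f$ in the band satisfies*
$$\{\tau-f(x)\}/\hat s(x)>z_0\quad\text{for all }x. \tag{3.5}$$

**Proof of Lemma 3.3:** Condition on a first subsample in $\Omega_1$. Let $\Delta(x)=\int_{-B}^\tau|\hat F_x-F_x|$, and let $E_x$ denote expectation given that $X$ is in the bin of $x$. We bound three contributions to $\Delta(x)$.

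The first is sampling error. By Chernoff's bound, every bin holds at least $cn^{1/(2r+1)}$ observations, except with probability $C/n$. Condition on the bin labels, and consider a bin with $\nu$ observations. The $L^1$ distance from $\hat F_x$ to its mean has expectation at most $2B/(\kappa\sqrt\nu)$. Changing one observation changes this distance by at most $2B/(\kappa\nu)$. By the bounded differences inequality, the distance is at most $C(\ln n/\nu)^{1/2}$, except with probability $n^{-2}$. We take a union bound over the bins.

The second is the error in the weights. By (3.1) and Lemma 3.1, it is at most
$$2B\,E_xb(X)\le CN_0^{1/2}\|b\|_2\le Cn^{-1/(4r+2)}\ln n.$$

The third is variation within a bin. Coupling through the same $\varepsilon$ gives
$$\int|F_{x'}-F_x|\le|g(x')-g(x)|+|\sigma(x')-\sigma(x)|.$$

Since $N_0\ge n^{2/3}$, these bounds give, on an event $\Omega_2$ of the stated probability,
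$$\Delta(x)\le C\{a_n+\omega(x)\},\qquad a_n=n^{-1/(4r+2)}\ln n+n^{-2\gamma/3},\qquad \omega(x)=E_x|g(X)-g(x)|.$$
The Hölder continuity of $g$ implies $\|\Delta\|_\infty\le Cn^{-c}$. The choice of $m$ implies $a_n^m\le Cn^{-1/2}$. Moreover,
$$\omega(x)\le|g-g_{N_0}|(x)+E_x|g-g_{N_0}|(X).$$
As $\omega$ is bounded, (2.2) yields
$$\|\omega^m\|_2\le C\|\omega\|_4^2\le C\big(N_0^{-2\alpha}+N_0^{-1/2}\big)\le C\big(n^{-\alpha}+n^{-r/(2r+1)}\big)\le C\rho_n.$$
Thus $\|\Delta^m\|_2\le C\rho_n$.

The functionals $\mu$, $U$ and $V$ are Lipschitz for the $L^1$ norm. Hence $|S-1|\le C\Delta$, which gives the second bound in (3.4). Next, $\mu(F_x)=E(Y\wedge\tau\mid X=x)$, so Lemma 3.1 gives $\int_{\hat J}|\mu(F_x)-g(x)|\,dx\le C\ln n/n$. With (3.2), this shows that $|\hat\theta-\theta|$ and $\|\tilde g-g\|_\infty$ are at most $Cn^{-c}$. This proves (3.4).

Finally, (3.3) and (3.4) show that the left side of (3.5) is at least $1-\hat\theta-C/\ln n$, which exceeds $z_0$. $\square$

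By (3.5), $\Gamma(\{Y-f(X)\}/\hat s(X))$ vanishes when $Y>\tau$, and the same holds with any derivative of $\Gamma$ up to order $m$. So for these functions the indicator in (3.1) can be removed. We also have
$$|\Gamma^{(j)}(z)|\le\exp|z_0-z|,\qquad 0\le j\le m, \tag{3.6}$$
whatever the number of coordinates. Treating $z_0$ as fixed, define
$$v_*=E\,\Gamma'(e),\qquad v_j=E\{e^j\Gamma^{(j)}(e)\}.$$
The next lemma says that, on the observable part of the distribution, a shift cannot be imitated by any combination of derivatives with respect to scale.

**Lemma 3.4.** *There is $c_0>0$ such that, for all large $n$, all $F$ satisfying (S3), all $z_0$ with $|z_0-(\frac12-\theta)|\le\frac14$, and all unit vectors $(t_*,t_1,\dots,t_{m-1})$,*
$$\Big|t_*v_*+\sum_{j=1}^{m-1}t_jv_j\Big|\ge c_0.$$

**Proof of Lemma 3.4:** Define
$$\mathcal D\varphi(z)=t_*\varphi'(z)+\sum_{j=1}^{m-1}t_jz^j\varphi^{(j)}(z).$$
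We first show that $E\mathcal D\Gamma_i(e)$ cannot vanish for every integer $i>m$. Suppose that it does. Let $Q$ be the law of $e$, and let $a$ be the left endpoint of its support. Then $a$ is finite, and $a\le-\theta<z_0$. Also $a<0$, since $Q$ has mean zero and no atoms.

Let $\varphi$ be smooth and vanish on a neighbourhood of $[z_0,\infty)$. Approximate $\varphi(z)/(z_0-z)^{m+1}$ by polynomials in $C^m[a,z_0]$. Multiplying back approximates $\varphi$ by linear combinations of the $\Gamma_i$. Therefore
$$\int\mathcal D\varphi\,dQ=0. \tag{3.7}$$

Suppose first that $t_j\ne0$ for some $j\ge2$, and take the largest such $j$. By (3.7), $Q$ solves a homogeneous linear differential equation of order $j$ on $(-\infty,z_0\wedge0)$, in the sense of distributions. Its coefficients are polynomials. The leading one is $\pm t_jz^j$, which has no zero on this interval. Every distributional solution of such an equation is a classical solution (Hörmander, 1990, Corollary 3.1.6). This solution vanishes on $(-\infty,a)$, so by uniqueness it vanishes on the whole interval. That is impossible, because $a$ is in the support of $Q$.

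Otherwise $\mathcal D\varphi=(t_*+t_1z)\varphi'$, with $(t_*,t_1)\ne0$. In (3.7), $\varphi'$ can be any smooth function with compact support in $(-\infty,z_0)$. Hence the measure $(t_*+t_1z)Q(dz)$ vanishes there. This too is impossible, because $Q$ has no atoms and gives that interval positive mass.

It remains to obtain uniformity. By the Arzelà–Ascoli theorem, the mean-zero distribution functions satisfying (S3) form a compact set under uniform convergence. The quantities $u_F$ and $d_F$ are continuous on this set, so the admissible triples $(F,z_0,t)$ also form a compact set. The functions
$$\sum_{i=m+1}^{m+k}\{E\mathcal D\Gamma_i(e)\}^2$$
are continuous in the triple and increase with $k$. We have shown that the open sets on which they are positive cover all triples. So one of these functions is positive everywhere, and hence bounded away from zero. The lemma follows because $I_n\to\infty$. $\square$

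The residuals in Step 4 approximate $S(X)e$ rather than $e$. The vectors $\hat v_j$ may therefore be much farther than $\rho_n$ from the $v_j$. The next lemma shows that this does no harm.

**Lemma 3.5.** *There are a random variable $\zeta$ and an event $\Omega_3\subset\Omega_2$, determined by the first three subsamples, such that*
$$E\{\zeta^2I(\Omega_2)\}+P(\Omega_3^c)\le C\rho_n^2.$$
*Conditionally on any such subsamples in $\Omega_3$, every $f$ in the band has $\Lambda\le C$. Moreover, $g^f(x)=E(Y^f\mid X=x)$ satisfies*
$$\|g^f-g\|_2\le C\left(\frac{\|f-g\|_2}{\ln n}+\rho_n+\zeta\right).$$

**Proof of Lemma 3.5:** Work on $\Omega_2$. Let $\bar E$ denote expectation over a fresh pair $(X,e)$ given $X\in\hat J$, and abbreviate $S(X)$ to $S$. Put
$$\bar v_*=\bar E\,\Gamma'(Se),\qquad \bar v_j=\bar E\{(Se)^j\Gamma^{(j)}(Se)\},\qquad \zeta=\max_{j\in\{*,0,\dots,m-1\}}|\hat v_j-\bar v_j|.$$

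*Existence of a bounded solution.* By (3.6), the maps $\Gamma'(z)$ and $z^j\Gamma^{(j)}(z)$, $j<m$, are bounded and Lipschitz on bounded sets, uniformly in $n$. When $W\ne0$ we have $R=Se+(g-\Pi\hat g_1)(X)/\hat s(X)$. Also $|\Pi\hat g_1-g|\le|\hat g_1-g|$, since $g$ is in the band.

By (3.1) and (3.5), the terms averaged in $\hat v_j$ therefore have mean within $C(\|b\|_2+\|\hat g_1-g\|_{\hat J})$ of $\bar v_j$. They are bounded, and $P(X\in\hat J)\ge c$, so the mean squared sampling error is at most $C/n$.

For the responses $WZ$ of Step 2, (3.1) gives $|g^*(x)-g(x)|\le B\{b(x)+1-F_x(\tau)\}$. Lemmas 3.1 and 3.2 then yield
$$E\{\|\hat g_1-g\|_{\hat J}^2\,I(\Omega_1)\}\le C\rho_n^2. \tag{3.8}$$
It follows that $E\{\zeta^2I(\Omega_2)\}\le C\rho_n^2$.

Let $\Omega_3=\Omega_2\cap\{\zeta\le c_0/(4\sqrt m)\}$. Markov's inequality gives $P(\Omega_3^c)\le C\rho_n^2$. By (3.4),
$$|\hat v_j-v_j|\le\zeta+C/\ln n,\qquad j\in\{*,1,\dots,m-1\}. \tag{3.9}$$
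On $\Omega_3$, Lemma 3.4 now shows that the matrix of (2.4) has full row rank, with smallest singular value at least $c_0/2$. Thus $|\hat c|\le2/c_0$. Consequently $\xi$ and its first $m$ derivatives are bounded on bounded sets, and $\Lambda\le C$.

*The effect of the scale error.* Hold $\xi$ fixed, and put $h(t)=E\xi(te)-\xi_0$ for $t\in[\frac12,2]$. Then $|h^{(m)}|\le C$. By (2.4) and the definition of $\xi_0$,
$$\big|\bar E\{S^jh^{(j)}(S)\}\big|=|\langle\hat c,\bar v_j-\hat v_j\rangle|\le C\zeta,\qquad 0\le j<m. \tag{3.10}$$
Let $\eta=(\bar E|S-1|^m)^{1/m}$. By (3.4), $\eta\le1$ and $\eta^m\le C\rho_n$.

Expand $h^{(j)}(S)$ about $1$ in (3.10). Since $\frac12\le S\le2$ and $\bar E|S-1|^i\le\eta^i$ for $i\le m$, we get
$$|h^{(j)}(1)|\le C\Big\{\zeta+\sum_{l=j+1}^{m-1}|h^{(l)}(1)|\,\eta^{l-j}+\eta^{m-j}\Big\}.$$
Downward induction from $j=m-1$ gives
$$|h^{(j)}(1)|\le C(\zeta+\eta^{m-j}),\qquad 0\le j<m.$$
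We now expand $h$ itself and use $\eta^{m-j}u^j\le\eta^m+u^m$ for $u\ge0$. For *every* $x\in[0,1]$ this yields
$$|h(S(x))|\le C\{\zeta+\rho_n+|S(x)-1|^m\}. \tag{3.11}$$

*The effect of the location error.* Put $t=\{g(x)-f(x)\}/\hat s(x)$, so that $|t|\le C/\ln n$. By (2.4) and (3.9),
$$E\xi'(e)=\langle\hat c,v_*\rangle=1+O(\zeta+1/\ln n).$$
Since $\xi''$ is bounded and $|S(x)-1|\le1/\ln n$, it follows that
$$E\xi(S(x)e+t)-\xi_0=h(S(x))+t\{1+O(\zeta+1/\ln n)\}.$$
Substitute this in (2.5), using (3.1) and (3.5). The leading terms give $f(x)+\hat s(x)t=g(x)$, and so
$$|g^f(x)-g(x)|\le C\left\{|h(S(x))|+\frac{|f(x)-g(x)|}{\ln n}+\zeta+b(x)\right\}.$$
The lemma follows from (3.11), (3.4) and Lemma 3.1. $\square$

**Proof of Theorem 3.1:** The loss is always bounded by a constant, so events of probability $O(\rho_n^2)$ may be discarded.

The derivation of (3.8) used only (3.1) and Lemmas 3.1 and 3.2. It is therefore valid under (C) as well as (S), and it bounds the risk on the event $\hat J=[0,1]$. Under (C) there are almost surely no late observations, so that case is proved.

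Under (S), it remains to bound the risk of the output of Step 5. Condition on the first three subsamples in $\Omega_3$. Let $\mathcal E_l$ be the conditional expectation of $\|f_l-g\|_2^2$. Each iteration uses fresh data, and $\Pi$ cannot increase the error. Since the groups have size of order $n/\ln n$, Lemmas 3.2 and 3.5 give
$$\mathcal E_l\le C(\rho_n^2\ln n+\zeta^2)+\frac{C}{\ln^2n}\,\mathcal E_{l-1}.$$
The coefficient of $\mathcal E_{l-1}$ is at most $1/3$ for large $n$, and $\mathcal E_0\le1$. Hence
$$\mathcal E_{I_n}\le C(\rho_n^2\ln n+\zeta^2)+n^{-1}.$$

The last iteration uses $\lfloor n/5\rfloor$ observations. By the same two lemmas, its conditional risk is at most
$$C\big(\rho_n^2+\zeta^2+\mathcal E_{I_n}/\ln^2n\big)\le C(\rho_n^2+\zeta^2).$$
Taking expectations and applying Lemma 3.5 completes the proof. $\square$

**Remark 3.1.** Case (C) contains Theorem 3.1 of Li *et al.* (2006), without the logarithm and including $p<2$. It rests on established thresholding ideas, and our main contribution is case (S). If $T\equiv\tau$, the transformation of Koul *et al.* (1981) has conditional mean $E\{YI(Y\le\tau)\mid X\}$. Estimators that smooth it are therefore in general inconsistent under (S).

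**Remark 3.2.** Some access to the upper tail is needed for identification. Suppose that $T\equiv\tau$, that $\sigma$ is constant, and that $\sup_xF_x(\tau)<1$. Moving the uppermost part of the error law to the right, and then recentring, changes $g$ but not the law of the data.

## 4 Lower bounds

The rate in Theorem 3.1 is the classical minimax rate for complete data. We now show that, under short follow-up, neither the Hölder condition nor the boundedness of the errors can simply be removed.

**Theorem 4.1.** *Let $\alpha,p,q$ be as in Theorem 3.1, let $X$ be uniform, and let $T\equiv\tau=0$. Modify (A) and (S) in one of the following ways.*

*(a) Delete the Hölder condition from (S2).*

*(b) Take $\gamma\le\alpha/(16\alpha+4)$, and replace the bounds on $|Y|$ and $|\varepsilon|$ by $E|\varepsilon|^{a_0}<\infty$, where $a_0\ge1$ is any given number.*

*In each case there are a fixed error law and constants in the assumptions, including $M$, such that for all large $n$,*
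$$\inf_{\hat f}\sup E\|\hat f-g\|_2^2\ge c\,n^{-2\alpha/(4\alpha+1)}.$$
*The supremum is over the pairs $(g,\sigma)$ with $g\in\mathcal G^\alpha_{pq}(M)$ that satisfy the modified assumptions. The bound holds even if the error law is known.*

We hide a change in $g$ behind a rapidly varying random scale. Wang *et al.* (2008) used such a randomization, with the roles of mean and scale reversed, in variance estimation.

**Proof of Theorem 4.1:** Take a nonzero smooth function $\varphi\ge0$ supported in $(0,1)$. Let $N=\lceil n^{1/(4\alpha+1)}\rceil$ and let $c_1>0$ be small. For $\omega\in\{0,1\}^N$ put
$$t_\omega(x)=c_1N^{-\alpha}\sum_{k=0}^{N-1}\omega_k\varphi^2(2Nx-N-k),\qquad g_\omega=g_0-t_\omega.$$
Here $g_0$ is a fixed smooth nondecreasing function. It equals a constant, specified below, on $[\frac12,1]$. On $[0,\frac14]$ it is so negative that $g_0+\varepsilon\le0$ almost surely. The $g_\omega$ lie in a fixed Besov ball.

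Let $d=1/(20n^2)$. In each case we construct a random admissible $\sigma$ with three properties:

1. $\sigma(x)$ depends on $\omega$ only through $t=t_\omega(x)$, and equals $1$ when $t=0$.
2. Its values at points pairwise more than $2d$ apart are independent.
3. After averaging over $\sigma(x)$, the law of $(Z,\delta)$ given $X=x$ is within squared Hellinger distance $Ct^4$ of the law for $t=0$.

These properties imply the theorem. Indeed, the probability that some two covariates are within $2d$ of each other is at most $2n^2d=0.1$. By property 2, the law of the sample averaged over $\sigma$ is within total variation $0.1$ of the product of its marginals.

If $\omega$ and $\omega'$ differ in one coordinate, their product laws have squared Hellinger distance at most $Cc_1^4nN^{-4\alpha-1}\le Cc_1^4$. For small $c_1$, the averaged laws of the sample are thus within total variation $\frac12$. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) bounds the maximal risk below by $cN\cdot N^{-2\alpha-1}$, which has the required order.

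*Construction for (a).* Put $\Phi(v)=0$ for $v\le0$, and
$$\Phi(v)=v^3\Big\{1-3\int_0^v(2u-1)_+^3u^{-4}\,du\Big\},\qquad 0<v\le0.7.$$
Then $\Phi(v)=v^3$ on $[0,\frac12]$, and differentiation gives
$$v\Phi'(v)-3\Phi(v)+3\Phi(2v-1)=0. \tag{4.1}$$
On $[0,0.7]$ we have $0.84v^3\le\Phi(v)\le v^3$ and $(2v-1)_+^3\le0.19v^3$. Hence $\Phi'(v)\ge v^2$.

Set $F(v-1)=\Phi(v)$ for $v\le0.7$. This assigns mass at most $0.343$ to $[-1,-0.3]$. Spread the remaining mass uniformly over a subinterval of $(0,1)$, chosen so that the mean is zero. Let $g_0=0.4$ on $[\frac12,1]$.

Divide $[0,1]$ into cells of length $d$, and attach an independent uniform variable on $[0,1]$ to each. Set $\sigma(x)=\frac12$ if the variable of the cell of $x$ is below $3t$. Otherwise set $\sigma(x)=1-t$. Every realization satisfies (S1) with $\kappa=\Phi(0.2)$ and $L=4$.

For $x\ge\frac12$, the variable $Y-g_0+1$ is observed up to $0.6$. Its averaged distribution function there is
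$$\Phi_t(v)=(1-3t)\,\Phi\Big(\frac v{1-t}\Big)+3t\,\Phi(2v-1+2t).$$
Take $t\le0.1$. On $(0,0.4]$,
$$\Phi_t'/\Phi'=(1-3t)/(1-t)^3=1+O(t^2).$$
On $[0.4,0.6]$, expand $\Phi_t'$ in $t$, using that $\Phi$ is $C^3$ on $(0,0.7]$ and that $\Phi'$ is Lipschitz. The linear term vanishes by the derivative of (4.1). Since $\Phi'$ is bounded below there, the ratio is again $1+O(t^2)$. The censoring probabilities are bounded below and also differ by $O(t^2)$. This proves property 3.

*Construction for (b).* Take $a>a_0$, and put
$$\mathfrak p(u,\sigma)=c_a\sigma^au^{-a-1}\exp(-\sigma/u).$$
Let $-\varepsilon$ have density $\mathfrak p(u,1)$ on $u\ge\frac12$, with $c_a$ chosen so that this part has mass $\frac12$. Let the remaining mass of $\varepsilon$ be uniform on an interval $[0,A]$, chosen so that the mean is zero. Then $E|\varepsilon|^{a_0}<\infty$. Let $g_0=1$ on $[\frac12,1]$. Direct differentiation gives
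$$\partial_u\mathfrak p=\sigma\,\partial_\sigma^2\mathfrak p+(1-a)\,\partial_\sigma\mathfrak p. \tag{4.2}$$

Take independent symmetric signs $\chi_l$. For $0\le v<1$ define
$$\chi((l+v)d)=\chi_l\cos(\pi v/2)+\chi_{l+1}\sin(\pi v/2).$$
Each $\chi(x)$ is bounded and symmetric, with variance one. Set
$$\sigma(x)=1+(1-a)t+\sqrt{2t}\,\chi(x).$$
The function $\sigma-1$ has supremum norm $O(N^{-\alpha/2})$ and Lipschitz constant $O(N^{-\alpha/2}n^2)$. Its Hölder constant of order $\gamma$ is therefore $O(N^{-\alpha/2}n^{2\gamma})$, which is bounded by the condition on $\gamma$. So (S1) and (S2) hold with fixed constants.

For $x\ge\frac12$, the variable $g_0-Y$ is observed on $u\ge1$. Its averaged density there is $E\,\mathfrak p(u-t,\sigma(x))$. Expand this in powers of $\sqrt t$. The odd terms vanish by symmetry, and the term in $t$ vanishes by (4.2). In the relevant range, the derivatives of $\mathfrak p$ up to order four are bounded by $C\mathfrak p(u,1)$. The density is thus $\mathfrak p(u,1)\{1+O(t^2)\}$, uniformly in $u\ge1$. The censoring probabilities are at least $\frac12$ and differ by $O(t^2)$. This proves property 3. $\square$

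**Remark 4.1.** The same argument confirms that the rate in Theorem 3.1 is optimal. Take $\sigma\equiv1$ and the error density $\cos^2(\pi z/2)$ on $[-1,1]$. A shift by $t$ then has squared Hellinger distance at most $Ct^2$, with or without censoring. Choosing $N=\lceil n^{1/(2\alpha+1)}\rceil$ gives the lower bound $c\rho_n^2$ under either (C) or (S), whenever the constants admit this example.

## 5 Conclusion

In the bounded location-scale model with independent censoring, wavelet thresholding attains the complete-data minimax rate even when follow-up is sufficient only on one unknown interval. This holds if a fixed lower fraction of each conditional distribution is observable, the error law is continuous, and the scale is positive and Hölder continuous. The Hölder exponent affects the order of the transformation and the constant, but not the rate.

Several questions remain. The estimator needs a lower bound for the Hölder exponent, and we have not treated covariate-dependent censoring. The constant in Lemma 3.4 comes from compactness and is not explicit, and we have not studied finite-sample performance. Finally, we do not know the exact minimax rates in the two settings of Theorem 4.1.

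## A Appendix

**Proof of Lemma 3.1:** Consider one group, of size $\nu\asymp n/\ln n$. Put
$$\mathcal N(s)=\#\{T_i\le s,\ T_i<Y_i\},\qquad \mathcal R(s)=\#\{T_i\ge s,\ Y_i>s\},$$
and let $\mathcal A$ be the cumulative hazard of $T$. Include all the $Y_i$ in the initial $\sigma$-field.

We use the martingale representation of the product-limit estimator, which allows ties (Gill, 1980, Sections 3.1–3.2). The process $\mathcal M=\mathcal N-\int\mathcal R\,d\mathcal A$ is a martingale with predictable variation $\int\mathcal R(1-\Delta\mathcal A)\,d\mathcal A$. For $t<\tau$, on the event $\mathcal R(t)>0$,
$$\hat K_0(t+)-K(t+)=-\int_{(-\infty,t]}\frac{K(t+)\hat K_0(s)}{K(s+)}\,\frac{I(\mathcal R(s)>0)}{\mathcal R(s)}\,d\mathcal M(s).$$
The first ratio in the integral is at most one, and $\mathcal A(t)\le1/\kappa$.

A binomial $(\nu,p_0)$ variable $R$ satisfies $E\{I(R>0)/R\}\le2/(\nu p_0)$ and $P(R=0)\le1/(\nu p_0)$. For $s\le t$, the variable $\mathcal R(s)$ is binomial with $p_0\ge\kappa P(Y>t)$. Taking second moments and letting $t\uparrow y$, we find
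$$E\{\hat K_0(y)-K(y)\}^2\le\frac{3}{\nu\kappa^2P(Y\ge y)},\qquad y\le\tau.$$

By Markov's inequality, the squared error in one group exceeds four times this bound with probability at most $\frac14$. By Hoeffding's inequality, the same happens to the median with probability at most $\exp\{-(24I_n+1)/8\}\le n^{-3}$. Truncation at $\kappa$ can only reduce the error.

Let $P_Y$ be the law of $Y$. By Fubini's theorem and Markov's inequality, the exceptional values of $y$ have $P_Y$-measure at most $1/n$, except with probability $n^{-2}$. The set $\{y:P(Y\ge y)\le u\}$ has $P_Y$-measure at most $u$. Hence, by Jensen's inequality,
$$\|b\|_2^2\le C\int_{y\le\tau}(\hat K-K)^2\,dP_Y\le\frac Cn+C\int_0^1\Big(1\wedge\frac1{\nu u}\Big)du\le\frac{C\ln^2n}{n}.$$

An observation is late exactly when $Y>\tau$ and $T\ge\tau$. Under (C) or (S1), some dyadic interval of length at least $1/(4L)$ almost surely has no late observation. This gives the bound on the length of $\hat J$.

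There are at most $8L$ dyadic intervals of length at least $1/(4L)$. Suppose that one of them satisfies
$$P(X\in J,\ Y>\tau)>\frac{\ln n}{\kappa\lfloor n/5\rfloor}.$$
Then it is free of late observations with probability at most $1/n$. A union bound gives the last assertion. $\square$

**Proof of Lemma 3.2:** There are finitely many possible intervals $J$. Restriction and rescaling enlarge the Besov radius by at most a constant factor, so we work in the rescaled coordinates.

Each bin has expected count at least $c\nu/N$, which has order $\ln^2\nu$. By Chernoff's bound, $\nu_0\ge c\nu/N$ except with probability $C/\nu$. The exceptional event contributes at most $C(1+\Lambda^2)/\nu$ to the risk. Condition on bin labels outside this event, so that $\lambda^2\le C\Lambda^2/\nu$.

Write $y_{jk}=\vartheta_{jk}+z_{jk}$, where $\vartheta_{jk}$ is the conditional mean. The conditional mean of $y$ is the binned version of $g^*$. By (2.2),
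$$\sum_{j,k}(\vartheta_{jk}-\beta_{jk})^2\le C\big(\|g^*-g\|_J^2+N^{-(2\alpha\wedge1)}\big). \tag{A.1}$$

Fix a level $j$, and use the subscript $A$ for restriction to a set of its coordinates. For any $f\in L^2$, the squared integrals of $f$ over the bins sum to at most $\|f\|_2^2/N$. Hoeffding's lemma therefore gives
$$E\exp\langle u,z\rangle\le\exp(\lambda^2|u|^2/2)\quad\text{for every }u.$$
The unit sphere of $\mathbb R^t$ has a $\frac12$-net of at most $5^t$ points. Hence, if $\#A=t$,
$$P\{|z_A|^2>8\lambda^2(t\ln5+x)\}\le\exp(-x).$$

There are at most $\exp\ell_j(t)$ sets of size $t$, and $t\ln5+\ell_j(t)+t\le4\ell_j(t)$. By a union bound, the variable
$$\Xi_j=\max_A\{|z_A|^2-32\lambda^2\ell_j(\#A)\}$$
satisfies $P(\Xi_j>8\lambda^2x)\le\exp(-x)$. It is nonnegative, and $E\Xi_j\le8\lambda^2$.

For any set $A$, the minimizing property (2.3) gives
$$|y_{A\setminus\hat A}|^2+96\lambda^2\ell_j(\#\hat A)\le|y_{\hat A\setminus A}|^2+96\lambda^2\ell_j(\#A).$$
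We also have $|y_{\hat A\setminus A}|^2\le2|\vartheta_{A^c}|^2+2|z_{\hat A}|^2$ and $96\lambda^2\ell_j(\#\hat A)\ge3|z_{\hat A}|^2-3\Xi_j$. Therefore
$$|y_{A\setminus\hat A}|^2+|z_{\hat A}|^2\le2|\vartheta_{A^c}|^2+96\lambda^2\ell_j(\#A)+3\Xi_j.$$
The loss for estimating $\vartheta$ at this level is $|z_{\hat A}|^2+|\vartheta_{\hat A^c}|^2$, and
$$|\vartheta_{\hat A^c}|^2\le|\vartheta_{A^c}|^2+2|y_{A\setminus\hat A}|^2+2|z_A|^2.$$
The expected loss is thus at most
$$C\big[\,|\vartheta_{A^c}|^2+\lambda^2\{\ell_j(\#A)+1\}\big]. \tag{A.2}$$

It remains to choose the sets $A$. Put $p_1=p\wedge2$ and $s_1=\alpha+\frac12-1/p_1$, so that $s_1\ge\alpha\wedge\frac12$. By Hölder's inequality, (2.1) holds with $p_1$ in place of $p$. Choose $j_*$ with $2^{j_*}\asymp\nu^{1/(2\alpha+1)}$.

For $j\le j_*$, let $A_j$ contain all coordinates. For $j=j_*+l$ with $l\ge1$, let it index the $t_j=\lceil2^{j_*}l^{-3}\rceil$ largest values of $|\beta_{jk}|$. Each omitted coefficient has modulus at most $t_j^{-1/p_1}(\sum_k|\beta_{jk}|^{p_1})^{1/p_1}$. Hence
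$$\sum_{k\notin A_j}\beta_{jk}^2\le Ct_j^{1-2/p_1}2^{-2js_1}\le C2^{-2\alpha j_*}l^3\,2^{-2ls_1},\qquad \ell_j(t_j)\le C(2^{j_*}l^{-2}+l).$$

The unused levels $2^j>N$ contribute at most $CN^{-2s_1}$. Summing (A.2) over the other levels and using (A.1), we bound the risk by
$$C\Big\{2^{-2\alpha j_*}+\lambda^2(2^{j_*}+\ln^2\nu)+N^{-(2\alpha\wedge1)}+\|g^*-g\|_J^2\Big\}.$$
Since $2\alpha\wedge1>2\alpha/(2\alpha+1)$, this proves the lemma. $\square$
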